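\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\lst}{\ell^{\star}}

\begin{document}
\title{Oblivious Decentralized Pliable Index Coding in One Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pliable Index CODing (PICOD), each user must decode any $t$ messages
that it lacks. Liu and Tuninetti showed that if every $s$-subset of the $m$
messages is the side information of one user, and $1\le s<m-t$, then the
users can serve one another with the centralized optimal length
$\min\{s+t,m-s\}$. A central transmitter attains this length without
knowing which users are present. This paper shows that the decentralized
result cannot be strengthened in the same way. We consider
$n>N:=\binom{s+t-1}{s}$ users with distinct side information sets of size
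$s$. Each encodes once, from its own index and side information alone, and
decoding must succeed for every choice of the sets. We find the optimal
length over all codes, linear or not, in two cases.
(i) If $k:=m-s\le s$ and at least $\binom{2k-t}{k}-1$ sets are absent, it is
$\max\{\frac{nk}{n-1},\frac{n(k-t+1)}{n-N}\}$.
(ii) If $n\le\binom{m-g_0}{s}$, where $g_0$ depends only on $s$ and $t$, it
is $s(N+1)$, which is exponential in $s$ when $t=s$.
We also determine it within an absolute constant factor for all $n\ge2N$.
For $s=t=\lceil\log_2m\rceil$ and $n=m^3$ it is $(1+o(1))m$, whereas a
central transmitter needs only $2\lceil\log_2m\rceil$ transmissions.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In the PICOD$(t)$ problem~\cite{BF}, each user holds some of $m$ messages
and is content with any $t$ others. In its \emph{oblivious} version, the
transmitter knows the sizes of the side information sets but not the sets.
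It must then prepare for every set of those sizes. The oblivious problem is
therefore equivalent to the \emph{complete--$S$} problem, which has one
user for every set whose size lies in $S$~\cite{LTc}.

Liu and Tuninetti~\cite{LTd} removed the transmitter from the complete--$S$
problem. For $S=\{s\}$ with $1\le s<m-t$, they proved that the optimal
length remains $\min\{s+t,m-s\}$. Without a transmitter, however, the
complete and the oblivious problems are no longer equivalent. An absent
user is now also an absent sender, and the other users do not know what
they must make up for. The codes of~\cite{LTd} rely on every user knowing
all the side information sets. We ask how much of that result survives when
this assumption is dropped.

\subsection{Past Work}
The oblivious centralized problem was solved for linear codes in~\cite{BF}
and for arbitrary codes in~\cite{LTc}. Absent users whose identities are
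known to a central transmitter were studied in~\cite{OVK}.

The closest work to ours is~\cite{LTd}. Later papers on decentralized PICOD
add security constraints~\cite{LTs,LTl,PBKS} and design the code for a
known topology. With a known topology, a centralized scalar linear index
code can be decentralized by doubling its length~\cite{PW}.

In cooperative data exchange~\cite{ESS}, every user wants every message.
That problem has been studied with known side information and an unknown
set of unreliable users~\cite{HS}, and with unknown source statistics and
interaction~\cite{TW}. In coded caching with a central server, the cost of
not knowing which users will be active is studied in~\cite{Tun}. We know of
no earlier bounds for pliable users who must encode without knowing the
topology.

\subsection{Contributions}
We keep the one-round encoders of the model in~\cite{LTd}, take $S=\{s\}$,
and hide the topology from the encoders. We find the exact worst-case
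length in two regimes, and its order whenever the number of users is at
least $2\binom{s+t-1}{s}$. In an asymptotic regime we also find the leading
constant. The loss relative to~\cite{LTd} can be exponential. In
particular, pliable users may need asymptotically as many transmissions as
it takes to send all $m$ messages.

The main work is in the converse. Given an arbitrary short code, we
construct a topology on which it fails. Users who send a lot are placed by
a shattering argument, and users who send little by a fixed point argument.
The latter follows the pattern of the topological proofs for disjoint
representatives~\cite{AH} and for set agreement~\cite{HSh}. Achievability
uses uncoded transmission and the generic linear codes familiar from data
exchange.

\subsection{Paper Organization}
Section~\ref{sec:model} defines the problem and Section~\ref{sec:main}
states the three theorems. They are proved in
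Sections~\ref{sec:one}--\ref{sec:three}. Section~\ref{sec:end} lists what
remains open.

\subsection{Notation}
We write $[a]:=\{1,\dots,a\}$ and $W_A:=(w_j:j\in A)$. An $s$-set is a
subset of $[m]$ of size $s$. We often identify a message with its index.

\section{System Model}\label{sec:model}
Fix integers $s,t\ge1$ and $m\ge s+t$, and put
\[
 k:=m-s,\qquad b:=s+t-1,\qquad N:=\binom{b}{s}.
\]
The system has the following parts.

(i) The messages $w_1,\dots,w_m$ are independent and uniform, with $\kappa$
bits each.

(ii) There are users $u_1,\dots,u_n$, where $N<n\le\binom ms$. A
\emph{topology} is a tuple $\mathcal A=(A_1,\dots,A_n)$ of distinct
$s$-sets, and $u_i$ holds $W_{A_i}$. The condition $n>N$ says exactly that
in every topology the users jointly hold at least $s+t$ messages. It is
necessary for a solution to exist and is assumed throughout.

(iii) When $u_i$ holds the set $A$, it broadcasts
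\[
 x_{i,A}:=\mathsf{ENC}_{i,A}(W_A),
\]
a string of $\kappa\ell_i(A)$ bits. Both the encoder and its length may
depend on $i$ and $A$, but not on the sets or transmissions of other users.
The \emph{length} of the code is $\max_{\mathcal A}\sum_i\ell_i(A_i)$.

(iv) From $W_{A_i}$, all the transmissions and $\mathcal A$, user $u_i$
must decode $t$ messages outside $A_i$. Their indices may depend on
$\mathcal A$, but not on the message values.

(v) A number $\ell$ is \emph{achievable} if there are codes of length at
most $\ell$, with $\kappa\to\infty$, whose error probability tends to zero
for every topology. The infimum of the achievable numbers is $\lst$.

Giving $\mathcal A$ to the decoders only strengthens the converses. In the
schemes, each sender can name its set in a header whose size does not grow
with $\kappa$.

We need one more parameter. Let $v$ be the least integer with
$\binom vs\ge n$, and let
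\[
 g:=m-v.
\]
Thus $g$ is the largest number of messages that can be missing from the
whole network, and $0\le g\le k-t$.

In the converses we fix an achievable $\ell$ and pass to a subsequence of
codes on which the decoded indices are constant, and on which all the
$\ell_i(A)$ and all joint entropies divided by $\kappa$ converge. We write
$\ell_i(A)$ and $h(\cdot)$ for the limits. A collection $X$ of
transmissions and messages \emph{determines} $w_j$ if $h(w_j|X)=0$.
Independence of the messages gives two facts.
\begin{itemize}
\item[F1.] If $(X,W_K)$ determines $z$ messages outside $K$, then
$h(X)\ge z$.
\item[F2.] Let $B,P,P'$ be disjoint, and let $X$ and $X'$ be functions of
$W_{B\cup P}$ and $W_{B\cup P'}$ respectively. Then
$h(w_j|X,X',W_B)=h(w_j|X,W_B)$ for $j\in P$.
\end{itemize}

We also use the \emph{centralized converse}~\cite[Theorem~2]{LTc}. Suppose
that a code on $m'\ge s'+t'$ messages lets the holder of any $s'$ of them
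decode $t'$ more with vanishing error. Then its length is at least
$\min\{s'+t',m'-s'\}$.

It follows that every achievable $\ell$ satisfies
\begin{equation}\label{eq:basic}
 \ell\ge\min\{s+t,k\}.
\end{equation}
Indeed, the transmissions in any one topology serve every set that is
present. They also serve an absent set $A$, because giving $A$ to $u_1$
changes only the transmission of $u_1$, and $x_{1,A}$ can be computed from
$W_A$.

\section{Main Results}\label{sec:main}

\begin{thm}[large side information]\label{thm:one}
If $m\le2s$ and $N<n\le\binom ms-\binom{2k-t}{k}+1$, then
\begin{equation}\label{eq:one}
 \lst=\max\left\{\frac{nk}{n-1},\ \frac{n(k-t+1)}{n-N}\right\}.
\end{equation}
\end{thm}

\begin{thm}[many messages]\label{thm:two}
There is an absolute constant $C$ with the following property. Suppose that
either $t\ge2$ and $g\ge166\,s(N+1)$, or $t=1$ and $g\ge Cs\log_2(2s)$.
Then
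\[
 \lst=s(N+1)=s\left(\binom{s+t-1}{s}+1\right).
\]
\end{thm}

\begin{thm}[general parameters]\label{thm:three}
Let
\[
 \Lambda:=\min\{s(N+1),\ m-s,\ g+s+t\}.
\]
(i) If $n\ge2N$, then $\Lambda/167\le\lst\le16\Lambda$.

\noindent(ii) We have $\lst/\Lambda\to1$ along every sequence of parameters
on which $s$, $t$, $n/N$, $\binom ms/n$ and $g/(s+t)$ all tend to infinity.
\end{thm}

We first compare these statements with~\cite{LTd}.
\begin{enumerate}
\item The complete system has $n=\binom ms$ and $g=0$. There $\Lambda$
equals $\min\{s+t,m-s\}$, the length found in~\cite{LTd} for $k>t$.
Theorem~\ref{thm:three} describes how the length grows as users leave.

\item In~\cite{LTd} the factor $\frac n{n-1}$ occurs only for $k=t$, when
the users have no choice of messages. Under the hypotheses of
Theorem~\ref{thm:one}, at least this factor is lost for every $k\ge t$.

\item Fix $s\ge2$ and $t$, and let $m$ grow. The hypothesis of
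Theorem~\ref{thm:two} reads $n\le\binom{m-g_0}{s}$ for a constant $g_0$.
Hence the absence of an $O(1/m)$ fraction of the users already raises the
length from $s+t$ to $s(N+1)$. This value is $2s$ for $t=1$ and is
exponential in $s$ for $t=s$.

\item Let $s=t=\lceil\log_2m\rceil$ and $n=m^3$. Then
$m^2/(4s+2)\le N\le2m^2$ and $v\le8s$. Theorem~\ref{thm:three}(ii) gives
$\lst=(1+o(1))m$, while a central transmitter needs
$2\lceil\log_2m\rceil$.

\item The restriction to one round is essential. If the users know the
topology, or may listen before they speak, they can send $s+t$ distinct
messages uncoded.
\end{enumerate}

\section{Proof for Theorem~\ref{thm:one}}\label{sec:one}

\subsection{Converse}
The converse in~\cite{LTd} rests on the fact that a user learns nothing
from its own transmission. We apply this to a cluster of users whose sets
lie in one small set $B$. The other users cannot locate $B$, so they must
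solve a complete problem by themselves.

Let $j\in\{0,t-1\}$ and $N_j:=\binom{s+j}{s}$. Fix $Y\subseteq[m]$ of size
$2k-t-j$, which is possible since $2k\le m$. Call an $s$-set
\emph{admissible} if it has more than $k-t$ elements in $Y$. Suppose for
now that there are at least $n-N_j$ admissible sets, and give distinct ones
to any $n-N_j$ users.

Let $B$ consist of $[m]\setminus Y$ and any $k-t$ elements of $Y$. Then
$|B|=s+j$ and $B$ contains no admissible set. We can thus complete the
topology by giving the $N_j$ $s$-subsets of $B$ to the remaining users.
Each of them decodes at least $t-j$ messages outside $B$, and their
transmissions are functions of $W_B$. So $W_B$ and the transmissions of the
first $n-N_j$ users suffice to decode $t-j$ messages of $Y\setminus B$.
These transmissions are the same for all $B$.

Fix $W_{[m]\setminus Y}$ at a value for which the sum of the error
probabilities over all $B$ is at most its average. The centralized converse
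on $Y$, with $s'=k-t$ and $t'=t-j$, shows that the first $n-N_j$ users have
total length at least $k-j$.

Average this inequality over all relabelings of the users and of the
messages. If $\bar\ell_i$ is the mean of $\ell_i(A)$ over all $s$-sets, we
get $\frac{n-N_j}{n}\sum_i\bar\ell_i\ge k-j$. The sum $\sum_i\bar\ell_i$ is
the mean length over all topologies, so
\begin{equation}\label{eq:j}
 \ell\ge\frac{n(k-j)}{n-N_j}.
\end{equation}

It remains to count admissible sets. For $j=0$, a set that is not
admissible consists of $[m]\setminus Y$ and $k-t$ elements of $Y$. There
are $\binom{2k-t}{k}$ such sets, so by hypothesis at least $n-1$ sets are
admissible.

The case $j=t-1\ge1$ is needed only if the second term of~\eqref{eq:one} is
the larger one, that is, if
\[
 (t-1)(n-N)<(k-t+1)(N-1).
\]
Put $q:=\binom{s+t-2}{s-1}$. Then
$N-1=\sum_{i=1}^{t-1}\binom{s+i-1}{s-1}\le(t-1)q$, so $n-N<(k-t+1)q$. At
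least $2q$ of the $s$-sets lie in $[s+t]$. If $k>t$, then $s>t$, and the
number with exactly one element outside $[s+t]$ is
\[
 (k-t)\binom{s+t}{s-1}\ge(k-t)\frac{s+t-1}{t}\,q\ge2(k-t)q.
\]
Hence $n-N\le\frac12\binom ms$.

In this case $|Y|=2(k-t)+1$, so a set is admissible exactly when it
contains a majority of $Y$. Exactly one of a random $s$-set and its
complement does so, and the former is at least as likely to because
$s\ge k$. Thus at least half of the $s$-sets are admissible, and
\eqref{eq:j} applies.

\subsection{Achievability}
The following scheme works for all $m\ge s+t$.

\begin{lem}\label{lem:code}
Let $D\subseteq[m]$ with $|D|>b$, and let $r>0$ be rational. Suppose that
for every topology and every $F\subseteq[m]$ with $s\le|F|\le b$,
\[
 r\,|\{i:A_i\cap D\not\subseteq F\}|\ge|D\setminus F|.
\]
Then there is a zero-error code with $\ell_i(A)=r$ if $A$ meets $D$, and
$\ell_i(A)=0$ otherwise.
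\end{lem}
\begin{proof}
Split each message into $f$ symbols of $\mathbb F_{2^{\kappa/f}}$, where
$rf$ is an integer. A user whose set $A$ meets $D$ sends $rf$ linear
combinations of the symbols of $W_{A\cap D}$. Treat all coefficients as
separate indeterminates.

Fix a topology and $F$. For $Q\subseteq D\setminus F$, let $I_Q$ be the set
of $i$ with $\emptyset\ne(A_i\cap D)\setminus F\subseteq Q$. Choose a
minimal nonempty $Q$ with $r|I_Q|\ge|Q|$; the set $D\setminus F$ shows that
one exists. For nonempty $Q'\subseteq Q$, minimality gives
$r|I_{Q\setminus Q'}|\le|Q\setminus Q'|$. So the users of $I_Q$ who hold a
message of $Q'$ send at least $f|Q'|$ combinations.

After $W_F$ is subtracted, the combinations sent by $I_Q$ involve only
$W_Q$. By Hall's theorem, their matrix has a minor of order $f|Q|$ that is
a nonzero polynomial. There are finitely many pairs $(\mathcal A,F)$, so
over a large field one choice of coefficients makes all these minors
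nonzero. A user who knows at most $b$ messages can then always decode
another one, and it repeats this until it knows at least $s+t$.
\end{proof}

Take $D=[m]$. The hypothesis holds if $r(n-\binom{s+j}{s})\ge k-j$ for
$0\le j\le t-1$. The difference of the two sides is concave in $j$, so it
suffices to check $j=0$ and $j=t-1$. The right side of~\eqref{eq:one} is
therefore achievable, which proves Theorem~\ref{thm:one}. For all
parameters we also obtain
\begin{equation}\label{eq:all}
 \lst\le\frac{nk}{n-N}.
\end{equation}

\section{Proof for Theorem~\ref{thm:two}}\label{sec:two}
For achievability, let $u_1,\dots,u_{N+1}$ send everything they hold. Any
$N+1$ distinct $s$-sets cover at least $s+t$ messages, so
$\lst\le s(N+1)$ for all parameters.

For the converse, fix an achievable $\ell<s(N+1)$. We put $N$ users inside
a set $B$ of size $b$ and try to place the others so that they reveal no
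message outside $B$.

\subsection{Budgets and Absorption}\label{sub:budget}
Give the edge between $u_i$ and the $s$-set $A$ the weight $\ell_i(A)$.
Every matching in this bipartite graph extends to a topology, and so has
weight at most $\ell$. By linear programming duality for bipartite matching
(Egerv\'ary's theorem), there are $\alpha_i,\beta_A\ge0$ with
\begin{equation}\label{eq:dual}
 \ell_i(A)\le\alpha_i+\beta_A,\qquad
 \sum_i\alpha_i+\sum_A\beta_A\le\ell.
\end{equation}
Set aside the $N$ users with the largest $\alpha_i$ and call the others
\emph{outer}. For an integer $\theta\ge\ell$, to be chosen later, call the
$\theta$ sets with the largest $\beta_A$ \emph{expensive} (all sets, if
there are fewer). If $u_i$ is outer and $A$ is not expensive, then
\begin{equation}\label{eq:cheap}
 \beta_A\le\frac{\ell}{\theta+1},\qquad
 \ell_i(A)\le\frac{\ell}{\min\{\theta,N\}+1}<s.
\end{equation}

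Let $|B|=b$ and let $P$ be disjoint from $B$. We say that $P$
\emph{absorbs} a set $J$ of users if they can be given distinct $s$-subsets
of $B\cup P$, each meeting $P$, so that their transmissions and $W_B$
determine no message of $P$. The converse will contradict the following
statement.
\begin{itemize}
\item[$(*)$] For no $B$ can the outer users be split into classes that are
absorbed by pairwise disjoint sets.
\end{itemize}
To prove $(*)$, suppose that such a split exists, and give the $N$
$s$-subsets of $B$ to the users set aside. All $n$ sets are then distinct.
By F2, $W_B$ and all the transmissions together determine no message
outside $B$. A user inside $B$ therefore gains at most $t-1$ messages, a
contradiction.

\subsection{Users with Small Budgets}
A user who sends less than one message reveals none by itself, but many
such users may do so jointly. The next lemma prevents this.

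\begin{lem}\label{lem:light}
Let $I$ be a set of outer users with $\alpha_i\le\epsilon<1$ for all
$i\in I$. Put $\lambda:=\sum_{i\in I}\alpha_i+\sum_A\beta_A$, and let $c$
be a positive integer with $c\ge\lambda/(1-\epsilon)$. Then every
$Y\subseteq[m]\setminus B$ with $|Y|\ge v+c+\lceil c/s\rceil$ absorbs $I$.
\end{lem}
\begin{proof}
We may assume $I\ne\emptyset$. A \emph{placement} gives distinct
$s$-subsets of $Y$ to the users of $I$. Suppose that $Y$ does not absorb
$I$. Since $W_B$ is independent of $W_Y$, the transmissions of each
placement determine some message. Choose one as the \emph{label} of the
placement. The label belongs to one of the placed sets.

We use a result of B\'ar\'any, Shlosman and Sz\H{u}cs~\cite{BSS} on deleted
products. For $L\ge a+2$, the space of $a$-tuples of probability
distributions on an $L$-element set, with pairwise disjoint supports, is
$(L-a-1)$-connected. It is a cell complex in which the supports
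$T_1,\dots,T_a$ specify a cell of dimension $\sum_i(|T_i|-1)$.

For $Q\subseteq Y$ with $|Q|\le c$, form this complex with one distribution
for each user of $I$, on the $s$-subsets of $Y\setminus Q$. Let $\Gamma_Q$
be its $c$-skeleton. Since $\binom{v}{s-1}\ge s$, the number of available
sets is at least
\[
 \binom{v+\lceil c/s\rceil}{s}\ge\binom vs+c\ge|I|+c+1.
\]
Hence $\Gamma_Q$ is $(c-1)$-connected. Also $\Gamma_{Q'}\subseteq\Gamma_Q$
whenever $Q\subseteq Q'$.

Let $\Delta$ be the space of probability vectors on $Y$ with at most $c$
nonzero entries. For $\mu=(\mu_i)_{i\in I}\in\Gamma_\emptyset$, draw a
placement from $\prod_i\mu_i$, and let $\varphi(\mu)$ be the distribution
of its label. The map $\varphi$ is continuous.

Let $T_i$ be the support of $\mu_i$. Every label that can occur is
determined by the single collection $(x_{i,A}:i\in I,\ A\in T_i)$. The
$T_i$ are disjoint and $\sum_i(|T_i|-1)\le c$, so this collection has
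normalized entropy at most
\[
 \sum_{i\in I}\sum_{A\in T_i}(\alpha_i+\beta_A)\le\lambda+\epsilon c\le c.
\]
By F1, at most $c$ labels occur. Thus $\varphi$ maps $\Gamma_\emptyset$
into $\Delta$.

Next we build a map in the other direction. Let $\widehat\Delta$ be the
simplicial complex of chains $Q_0\subsetneq\dots\subsetneq Q_j$ of subsets
of $Y$ of size at most $c$, the empty set included. The chains of nonempty
sets form the barycentric subdivision of $\Delta$. So $\widehat\Delta$ is a
cone over $\Delta$ and has dimension $c$.

There is a continuous map $\psi:\widehat\Delta\to\Gamma_\emptyset$ that
sends each such simplex into $\Gamma_{Q_0}$. To construct it, send each
vertex $Q$ to a point of $\Gamma_Q$ and use induction on $j$. The boundary
of a $j$-simplex is already mapped into $\Gamma_{Q_0}$, and the map extends
because $j\le c$ and $\Gamma_{Q_0}$ is $(c-1)$-connected.

The composition $\varphi\circ\psi$ maps the contractible finite complex
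$\widehat\Delta$ into $\Delta\subseteq\widehat\Delta$. By the Lefschetz
theorem it has a fixed point $y\in\Delta$. This point lies in a simplex
with $Q_0\ne\emptyset$, so its coordinates in $Q_0$ are positive. But
$\psi(y)\in\Gamma_{Q_0}$ uses only sets that avoid $Q_0$, so the
coordinates of $\varphi(\psi(y))$ in $Q_0$ are zero. This is a
contradiction.
\end{proof}

\subsection{Users with Large Budgets}
These users may reveal whole messages wherever they are placed. We arrange
for everything they reveal to lie in $B$.

\begin{lem}\label{lem:group}
Let $1\le z\le s$, $p>z$ and $0\le e\le t-1$ be integers, and let
$G\subseteq[m]$ with $|G|\ge b+p$. Let $J$ be a set of at most
$\binom{b-z-e}{s-z}$ users such that $\sum_{i\in J}\ell_i(A_i)<z$ for all
$s$-sets $A_i\subseteq G$. Choose disjoint $B,P\subseteq G$ of sizes $b$
and $p$ uniformly at random. Then $P$ fails to absorb $J$ with probability
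at most
\[
 \frac{z}{p-z}\prod_{j=1}^{e}\frac{z+j}{p+j}.
\]
\end{lem}
\begin{proof}
First choose disjoint $K,V\subseteq G$ of sizes $b-z-e$ and $y:=p+z+e$.
Then choose a $(z+e)$-subset $T$ of $V$, and put $B=K\cup T$ and
$P=V\setminus T$. Condition on $K$ and $V$, and let $\mathcal F$ be the
family of $T$ for which absorption fails.

Suppose that $\mathcal F$ shatters a set $Z\subseteq V$ of size $z$, that
is, every subset of $Z$ equals $T\cap Z$ for some $T\in\mathcal F$. Give
the users of $J$ the sets $Z\cup K_i$, with distinct $(s-z)$-subsets $K_i$
of $K$, and let $X$ be their transmissions. Let $Z_0$ be the set of
messages in $Z$ determined by $(X,W_K)$. By F1, $Z_0\ne Z$.

Take $T\in\mathcal F$ with $T\cap Z=Z_0$. The assigned sets lie in
$B\cup P$ and meet $P$ in $Z\setminus Z_0$. For $j\in Z\setminus Z_0$, F2
and the definition of $Z_0$ give
\[
 h(w_j|X,W_B)=h(w_j|X,W_{K\cup Z_0})=h(w_j|X,W_K)>0.
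\]
The other messages of $P$ are independent of $(X,W_B)$. So $P$ absorbs $J$,
contrary to $T\in\mathcal F$.

Thus $\mathcal F$ shatters no set of size $z$, and the Sauer--Shelah
lemma~\cite{Sau} gives $|\mathcal F|\le\sum_{a<z}\binom ya$. Since
$\binom{y}{a-1}\le\frac zp\binom ya$ for $1\le a\le z$, this sum is at most
$\frac{z}{p-z}\binom yz$. Dividing by $\binom{y}{z+e}$ proves the bound.
\end{proof}

One set $B$ must serve all users, and the absorbing sets must be disjoint.
The next lemma achieves this by letting their sizes depend on $B$.

\begin{lem}\label{lem:pack}
Let $M\ge2$ be a power of two and $|G|\ge b+M$. Choose uniformly a set
$B\subseteq G$ of size $b$ and an ordered set $R\subseteq G\setminus B$ of
size $M$. Consider users $u_i$ and integers $z_i\le s$ with
$\ell_i(A)<z_i$ for all $s$-sets $A\subseteq G$. There are positive random
variables $p_i$ such that:

(a) any of these users whose $p_i$ sum to at most $M/2$ are absorbed
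individually by pairwise disjoint subsets of $R$;

(b) if $t\ge2$, then $\mathbb E[p_i\mathbf 1_E]\le10z_i\sqrt{\Pr[E]}$ for
every event $E$, which may depend on further randomness;

(c) if $t=1$, then $\mathbb E[p_i]\le5z_i\log_2M$.
\end{lem}
\begin{proof}
In this proof $p$ ranges over the powers of two in $[M/2]$. For each $p$,
cut $R$ into consecutive blocks of size $p$. Let $p_i$ be the least $p$ for
which at least half of these blocks absorb $u_i$, and let $p_i=M$ if there
is none.

For (a), take the users in order of decreasing $p_i$. When the turn of
$u_i$ comes, the blocks already used cover fewer than $M/2$ messages and
form a union of blocks of size $p_i$. So some block of size $p_i$ that
absorbs $u_i$ is untouched.

Apply Lemma~\ref{lem:group} to one user, with $e=\min\{1,t-1\}$. A given
block of size $p$ fails with probability at most $(2z_i/p)^{1+e}$; for
$p<2z_i$ this bound is trivial. By Markov's inequality,
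\[
 \Pr[p_i>p]\le2(2z_i/p)^{1+e}.
\]
Since $p_i=1+\sum_pp\,\mathbf 1_{\{p_i>p\}}$, part (c) follows.

For (b), assume $\delta:=\Pr[E]>0$, and let $p_0$ be the power of two in
$[2z_i/\sqrt\delta,\,4z_i/\sqrt\delta)$. Then
\[
 \mathbb E[p_i\mathbf 1_E]\le\delta p_0+\sum_{p\ge p_0}\frac{8z_i^2}{p}
 \le\delta p_0+\frac{16z_i^2}{p_0}\le10z_i\sqrt\delta.\qedhere
\]
\end{proof}

\subsection{Converse}
We show that every achievable $\ell<s(N+1)$ satisfies
\begin{equation}\label{eq:g}
 g<\begin{cases}166\,\ell,&t\ge2,\\
 C'\ell\log_2(2\ell),&t=1,\end{cases}
\end{equation}
with an absolute constant $C'$. This implies Theorem~\ref{thm:two}.

We may assume $g>\ell$. Then $k>\ell$, so~\eqref{eq:basic} gives
$\ell\ge s+t\ge2$. For $t\ge2$, let $M$ be the power of two in
$[80\ell,160\ell)$. For $t=1$, let $M\ge2$ be the least power of two with
$M\ge40\ell\log_2M$, so that $M=O(\ell\log\ell)$. It suffices to derive a
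contradiction from $g\ge M+6\ell$.

Take $\theta=\lceil\ell\rceil$, and obtain $G$ from $[m]$ by deleting one
element of each expensive set. Then $|G|\ge b+M$. Call an outer user
\emph{heavy} if $\alpha_i>1/2$, and for such a user put
\[
 z_i:=\min\{s,\lceil\alpha_i\rceil+1\}\le4\alpha_i.
\]
By~\eqref{eq:dual} and~\eqref{eq:cheap}, $\ell_i(A)<z_i$ for all $s$-sets
$A\subseteq G$. The $z_i$ sum to at most $4\ell$, so Lemma~\ref{lem:pack}
gives $\mathbb E\sum_ip_i\le M/2$. Hence, for some $B$ and $R$, the heavy
users are absorbed by disjoint subsets of $R$.

Let $Y=[m]\setminus(B\cup R)$ and $c=\lceil2\ell\rceil$. Since $b<\ell$, we
have $|Y|\ge v+5\ell\ge v+2c$. By Lemma~\ref{lem:light} with
$\epsilon=1/2$, the set $Y$ absorbs all the other outer users. This
contradicts $(*)$ and proves~\eqref{eq:g}.

\section{Proof for Theorem~\ref{thm:three}}\label{sec:three}

\subsection{Converse for Part (i)}
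If $t=1$, then $\Lambda\le\min\{2s,k\}\le2\ell$ by~\eqref{eq:basic}. Let
$t\ge2$. We may assume $\ell<s(N+1)$ and $\ell<k$. Then $s+t\le\ell$
by~\eqref{eq:basic} and $g<166\ell$ by~\eqref{eq:g}, so
$\Lambda\le167\ell$.

\subsection{Converse for Part (ii)}
We now give each group of heavy users an absorbing set barely larger than
its budget, and use Lemma~\ref{lem:pack} only for the few groups where this
fails.

Fix $0<\epsilon<1/20$. Suppose that $\ell$ is achievable, $\ell<s(N+1)$ and
$\ell\le(1-10\epsilon)g$. We derive a contradiction when $s$, $t$ and
$g/(s+t)$ are large in terms of $\epsilon$. This suffices, since
$\Lambda=(1+o(1))\min\{s(N+1),g\}$.

Use the budgets of Section~\ref{sub:budget} with
$\theta=\lceil\ell/\epsilon^2\rceil$. Delete each message with probability
$\epsilon$, and then delete one element of each expensive set that is still
intact. The expected number of deletions is at most
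$\epsilon m+\theta(1-\epsilon)^s\le2\epsilon m$. So there is a set $G$ of
size at least $(1-2\epsilon)m$ that contains no expensive set.

Now call an outer user heavy if $\alpha_i>\epsilon$, and let $\alpha_H$ be
the total budget of the heavy users. By~\eqref{eq:dual}
and~\eqref{eq:cheap}, a heavy user satisfies
\[
 \ell_i(A)<\min\{s,(1+\epsilon)\alpha_i\}
 \quad\text{for all $s$-sets }A\subseteq G.
\]
Each heavy user with $\alpha_i\ge1/\epsilon$ forms a group by itself.
Collect the other heavy users greedily into groups $J$ whose total budget
$\alpha_J$ lies in $[1/\epsilon,2/\epsilon]$, apart from at most one group
with a smaller total. These groups have at most $2/\epsilon^2$ members. For
every group put
\[
 z_J:=\min\{s,\lceil(1+\epsilon)\alpha_J\rceil\},\qquad
 p_J:=\lceil(1+\epsilon)z_J\rceil.
\]
Since $p_J\le(1+\epsilon)^2\alpha_J+3$, we have
$\sum_Jp_J\le(1+6\epsilon)\alpha_H+3$.

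Let $M$ be the power of two in $(\epsilon g/2,\epsilon g]$. Choose
uniformly at random disjoint subsets of $G$: a set $B$ of size $b$, a set
$P_J$ of size $p_J$ for each group, and an ordered set $R$ of size $M$.
They fit, because their total size is at most $b+3+(1-3\epsilon)g\le|G|$.

Lemma~\ref{lem:group} applies to each group with $e=t-2$. Its size
condition is $|J|\le s-z_J+1$. For a single user both hypotheses are
immediate. For the other groups they hold once $s$ is large, because $|J|$
and $\alpha_J$ are bounded in terms of $\epsilon$. Hence $P_J$ fails to
absorb $J$ with probability at most
\[
 \delta:=\frac1\epsilon\prod_{j=1}^{t-2}\frac{1+j}{1+\epsilon+j},
\]
which tends to zero as $t\to\infty$.

Apply Lemma~\ref{lem:pack}(b) to each heavy user, with
$z_i=\min\{s,\lceil(1+\epsilon)\alpha_i\rceil\}\le2\alpha_i/\epsilon$ and
with $E$ the event that its group fails. The expected sum of the $p_i$ over
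the members of failed groups is at most $20\ell\sqrt\delta/\epsilon$, which
is at most $M/2$ for large $t$. So for some outcome all heavy users are
absorbed by disjoint subsets of $R\cup\bigcup_JP_J$.

Let $Y$ consist of the messages outside $B$, $R$ and all the $P_J$. Put
$c=\lfloor(\ell-\alpha_H)/(1-\epsilon)\rfloor+1$. Then
\[
 b+M+\sum_Jp_J+c+\lceil c/s\rceil\le(1-3\epsilon+o(1))g\le g,
\]
so $|Y|\ge v+c+\lceil c/s\rceil$. By Lemma~\ref{lem:light}, $Y$ absorbs the
remaining outer users. This contradicts $(*)$.

\subsection{Achievability}
Write $\phi(y):=\binom ys$, which is log-concave for $y\ge s$. Let
$b<d\le m$ with $\phi(m-d+b)<n$, and take $|D|=d$ in Lemma~\ref{lem:code}.
At most $\phi(m-d+b)$ users have $A_i\cap D\subseteq F$, and at most
$\phi(m)-\phi(m-d)$ users meet $D$. Therefore
\begin{equation}\label{eq:D}
 \lst\le d\cdot\frac{\min\{n,\ \phi(m)-\phi(m-d)\}}{n-\phi(m-d+b)}.
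\end{equation}

\subsubsection{Part (i)}
We know that $\lst\le s(N+1)$, and $\lst\le2k$ by~\eqref{eq:all}. It
remains to show $\lst\le16a$, where $a:=g+s+t$. This is clear if $2a>m$.
Otherwise take $d=2a$, so that $y:=m-d+b=v-1-a$.

If $\phi(y)\le n/2$, the fraction in~\eqref{eq:D} is at most $2$. If not,
then $\phi(y+a)<n<2\phi(y)$. As $m\le y+2a$, log-concavity gives
$\phi(m)\le4\phi(y)$. The numerator in~\eqref{eq:D} is at most
$d\binom{m-1}{s-1}=2as\phi(m)/m$. The denominator is at least
\[
 \phi(y+a)-\phi(y)\ge a\binom{y}{s-1}\ge\frac{as\phi(y)}{m}.
\]
So the fraction is at most $8$, and $\lst\le16a$.

\subsubsection{Part (ii)}
Fix $\epsilon>0$ and let
\[
 d=g+b+1+\lceil\epsilon(g+1)\rceil=(1+\epsilon+o(1))g.
\]
If $d>m$, then~\eqref{eq:all} gives $\lst\le(1+o(1))d$. Otherwise $m-d+b$
lies at least $\epsilon(g+1)$ below $v-1$, while $m$ lies $g+1$ above it.
By log-concavity and $\phi(v-1)<n$,
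\[
 \frac{\phi(m-d+b)}{n}\le\left(\frac{n}{\phi(m)}\right)^{\epsilon}\to0.
\]
Now~\eqref{eq:D} gives $\lst\le(1+o(1))d$. Since $\epsilon$ is arbitrary
and $\lst\le s(N+1)$, the proof is complete.

\section{Conclusion}\label{sec:end}
The equality of the centralized and decentralized lengths in~\cite{LTd}
does not extend from the complete system to the one-round oblivious system.
When a small fraction of the users may be absent, the best code can be the
one in which $\binom{s+t-1}{s}+1$ users send all they have. We have not
determined the exact length between the ranges of Theorems~\ref{thm:one}
and~\ref{thm:two}. Side information sets of several sizes, and codes that
may fail on a small fraction of the topologies, also remain open.

\end{document}
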